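# A Short Proof of Threshold Optimality for Age Minimization with Energy and Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an access point that sends fused sensor measurements over an erasure channel. It has an average energy budget, and it may transmit only when the number of measurements meets an age-dependent distortion requirement. Yao, Wang and Shroff proved that the average age is minimized by a mixture of two stationary deterministic policies that differ in at most one state and solve a common Lagrangian problem. They also proved that each Lagrangian problem is solved by a threshold policy. We derive both results from one explicit family of linear inequalities between age and energy. The proof uses no Bellman equation, discounting or constrained-MDP existence theorem. As in the original work, slots are independent and identically distributed, and delivery must be possible at every age. The distortion requirement need not be monotone, and the proof gives formulas for the threshold, the multiplier and the mixing probability.

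## I. Introduction

The age of information is the time since the newest update at a receiver was generated [1]. A transmitter with limited energy must choose when to update, and a natural rule is to wait until the age reaches a threshold. Proofs that this rule is optimal usually rely on the theory of Markov decision processes (MDPs) with infinitely many states and unbounded costs. We show that this theory can be avoided in the model of Yao, Wang and Shroff [2].

### A. Problem and Applications

In [2], an access point receives a random number of measurements in each slot. It may forward their fusion only if there are enough of them, and the required number depends on the current age. The motivating applications are gateways for wearable health sensors and for farm sensors. The goal is to minimize the average age under an average energy budget.

The main result of [2] is the structure of an optimal policy, given in two parts. Its Theorem 1 provides the optimal mixture, and its Theorem 2 provides the threshold form. We prove both, under the same numbers, against all history-dependent randomized policies.

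### B. Related Works

The proof in [2] obtains the mixture by checking five hypotheses of Sennott's theorem on constrained chains [3]. For the threshold form, it introduces a discounted problem, proves monotonicity of the value function by value iteration, and deduces a discounted threshold. It then checks four further hypotheses to remove the discount by [4].

The closest other works have transmission opportunities that do not depend on the age. Ceran, Gündüz and György [5] cover the case in which transmission is always allowed, and they also rely on [3]. Hsu [6] and Niño-Mora [7] solve the Lagrangian problem with Bernoulli arrivals, over reliable and unreliable channels respectively. This corresponds to a constant distortion requirement, for which our multipliers $\beta_k$ are their Whittle indices. The proof in [7] applies a verification theorem based on partial conservation laws. Tang et al. [8] compute an optimal policy for a related model by a linear program in stationary probabilities, after obtaining its structure from MDP theory.

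Our ingredients are classical. Describing a policy by linear constraints on state frequencies is the idea of the linear programming approach to MDPs [9], [10]. Our Lemma 1 is an inequality version of the balance equations that [2, Appendix B] writes for threshold policies. The single-crossing step in Proposition 1 is a standard proof of Chebyshev's sum inequality [11]. Lower bounds on age in terms of throughput are also known, for example through Jensen's inequality [12]. Our contribution is a bound that is tight at every energy budget, so that it proves the whole structural result. We know of no earlier proof of the results of [2] by this route.

### C. Key Contributions

Provided delivery is possible at every age, which is assumption (1) below, we obtain the following.

- We prove a linear age–energy inequality for each threshold $k$. It holds for every policy and is tight for policies with threshold $k$ (Proposition 1). Apart from basic analysis, the only result we quote is the renewal–reward theorem.
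- We deduce the mixture theorem (Theorem 1) from one such inequality and the threshold theorem (Theorem 2) from two consecutive ones. Both proofs are constructive, and neither needs a monotone distortion requirement.
- We recover the closed-form thresholds of [2] for large thresholds and for constant distortion (Corollary 1).

## II. System Model

Time is slotted, with $t=1,2,\dots$. In slot $t$, the access point receives $\Lambda_t\in\{0,\dots,M\}$ measurements. It then transmits ($u_t=1$) or idles ($u_t=0$). Each $\Lambda_t$ is independent of the past and has the law of a fixed random variable $\Lambda$. A transmission is erased with probability $p$, independently of everything else. We write $\bar p=1-p$.

### A. Age of Information

The age starts at $\Delta_1=1$. If an update is delivered in slot $t$, then $\Delta_{t+1}=1$. Otherwise $\Delta_{t+1}=\Delta_t+1$.

### B. Distortion Requirement and Energy Constraint

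Fix any function $D:\mathbb N^+\to\{1,\dots,M\}$. Transmission is *allowed* in slot $t$ if $\Lambda_t\ge D(\Delta_t)$. We assume throughout that

$$
p<1\qquad\text{and}\qquad \mathbb P\big(\Lambda\ge \max_n D(n)\big)>0. \tag{1}
$$

The proofs in [2] use $(1-p)\,\mathbb P(\Lambda=M)>0$ (see Appendix A there), which implies (1).

Each transmission costs one unit of energy. The budget per slot is $E_{\max}\in(0,1]$.

### C. Performance Measures

Let $\Pi$ be the set of causal policies that transmit only when allowed. They may be randomized and may use the whole history. For $\pi\in\Pi$, put

$$
A_T=\frac1T\sum_{t=1}^T\mathbb E_\pi[\Delta_t],\qquad E_T=\frac1T\sum_{t=1}^T\mathbb E_\pi[u_t].
$$

The average age is $\bar A(\pi)=\limsup_T A_T$, and the average energy is $\bar E(\pi)=\limsup_T E_T$.

## III. Constrained MDP Formulation and Lagrangian Relaxation

### A. The Constrained Problem

The state in slot $t$ is $(\Delta_t,\Lambda_t)$.

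*Problem 1 (Average-age MDP):* Minimize $\bar A(\pi)$ over $\pi\in\Pi$, subject to $\bar E(\pi)\le E_{\max}$.

For $k\ge1$, the *threshold policy* $\pi_k$ transmits exactly when $\Delta_t\ge k$ and transmission is allowed.

For $k\ge 0$, let $\Pi_k$ be the set of stationary policies in $\Pi$ that idle at ages below $k$ and transmit whenever allowed at ages above $k$. At age $k$, they may use any admissible rule, possibly randomized. Thus $\Pi_0=\{\pi_1\}$, and

$$
\pi_k\in\Pi_{k-1}\cap\Pi_k\qquad(k\ge1). \tag{2}
$$

### B. The Lagrangian Relaxation

For $\beta\ge0$, let $\bar L(\pi;\beta)=\limsup_T\,(A_T+\beta E_T)$.

*Problem 2 (Average age-plus-cost MDP):* Minimize $\bar L(\pi;\beta)$ over $\pi\in\Pi$.

**Theorem 1.** *Assume (1). For every $E_{\max}\in(0,1]$, there are $k\ge1$, $\beta^\star\ge0$, $\mu\in[0,1]$ and stationary deterministic policies $\pi',\pi''\in\Pi_k$ with the following properties.*

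*(i) The policies $\pi'$ and $\pi''$ differ in at most one state, and both solve Problem 2 for $\beta^\star$.*

*(ii) Problem 1 is solved by the stationary policy that, in each slot, follows $\pi'$ with probability $\mu$ and $\pi''$ with probability $1-\mu$.*

The proof is in Section V.

## IV. Solving the Average Age-plus-Cost MDP

### A. Structure of the Optimal Policies

Let

$$
b_n=1-\bar p\,\mathbb P(\Lambda\ge D(n)).
$$

This is the probability of no delivery at age $n$ when the access point transmits whenever allowed. For $k\ge0$ and $n>k$, put $w_{k,n}=b_{k+1}\cdots b_{n-1}$, with $w_{k,k+1}=1$. Define

$$
m_k=\sum_{n>k}w_{k,n},\qquad
g_k=\frac1{m_k}\sum_{n>k}n\,w_{k,n},\qquad
\beta_k=\bar p\sum_{n=1}^{k}(g_k-n). \tag{3}
$$

The series converge because (1) gives $\sup_n b_n<1$. The number $g_k$ is a weighted mean of the ages above $k$, so $g_k\ge k+1$. Hence $\beta_0=0$ and $\beta_k\ge\bar p\,k$.

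**Theorem 2.** *Assume (1). For every $\beta\ge0$, Problem 2 is solved by the threshold policy with threshold*

$$
\Delta^\star_\beta=\min\{k\ge1:\ \beta_k\ge\beta\}.
$$

The proof is in Section IV-C.

### B. Special Case: Constant Distortion

The following consequence recovers Theorem 4 and Corollary 1 of [2]. It is not used in the proofs of Theorems 1 and 2.

**Corollary 1.** *Assume (1), let $\beta\ge0$, and suppose that $D(n)=h$ for all $n\ge\delta$, where $\delta\in\mathbb N^+$. Put $W=\mathbb P(\Lambda\ge h)$ and*

$$
y=\left\lceil \frac12-\frac1{\bar pW}+\sqrt{\Big(\frac1{\bar pW}-\frac12\Big)^2+\frac{2\beta}{\bar p}}\ \right\rceil .
$$

*Then $k=\max\{\delta,y\}$ minimizes $\bar L(\pi_k;\beta)$ over $k\ge\delta$. If $D$ is constant, then $\pi_{\max\{1,y\}}$ solves Problem 2.*

The proof is in the Appendix.

### C. Proof of Theorem 2

We first record the constraints on the age frequencies of an arbitrary policy. We then sum them to obtain the age–energy inequalities, from which the theorem follows.

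Call $(a,e)\in\mathbb R^2$ a *limit pair* of $\pi$ if $(A_T,E_T)\to(a,e)$ along some sequence $T\to\infty$.

**Lemma 1.** *For every limit pair $(a,e)$ of a policy in $\Pi$, there is a probability distribution $(z_n)_{n\ge1}$ such that $\sum_n nz_n\le a$ and*

$$
z_n\le\bar p\,e,\qquad z_{n+1}\ge b_nz_n\qquad(n\ge1). \tag{4}
$$

*Proof.* Given $\Delta_t=n$, a delivery in slot $t$ has probability at most $1-b_n$, because $\Lambda_t$ is independent of $\Delta_t$. Therefore

$$
b_n\,\mathbb P(\Delta_t=n)\le\mathbb P(\Delta_{t+1}=n+1)\le\mathbb P(\Delta_t=n).
$$

Also, $\mathbb P(\Delta_{t+1}=1)=\bar p\,\mathbb E[u_t]$.

By diagonal extraction, thin the sequence of horizons so that $z_n=\lim\frac1T\sum_{t\le T}\mathbb P(\Delta_t=n)$ exists for every $n$. Shifting $t$ by one changes such an average by at most $1/T$. Averaging the relations above thus gives $b_nz_n\le z_{n+1}\le z_n$ and $z_1=\bar pe$, which imply (4).

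For every $N$, we have $\sum_{n\le N}nz_n\le a$, and Markov's inequality gives $1-a/N\le\sum_{n\le N}z_n\le1$. Let $N\to\infty$. ∎

To evaluate policies in $\Pi_k$, we use the renewal–reward theorem [13, Sec. 3.6] in the following form. Suppose a process consists of i.i.d. cycles of finite mean length $\tau$, and it accrues nonnegative costs with finite mean $c$ per cycle. Then the expected cost of the first $T$ slots, divided by $T$, tends to $c/\tau$.

**Proposition 1.** *Assume (1), and let $k\ge0$.*

*(a) Every limit pair $(a,e)$ of every policy in $\Pi$ satisfies*

$$
a+\beta_ke\ge g_k. \tag{5}
$$

*(b) If $\pi\in\Pi_k$, then $A_T$ and $E_T$ converge, and*

$$
\bar A(\pi)+\beta_k\bar E(\pi)=g_k,\qquad
\frac1{\bar E(\pi)}=\bar p\,\big(k+(1-\bar px)\,m_k\big). \tag{6}
$$

*Here $x$ is the probability that $\pi$ transmits given that the age is $k$, with $x=0$ if $k=0$.*

*Proof.* Write $g=g_k$ and $w_n=w_{k,n}$. By (3),

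$$
\sum_{n\le k}(n-g)=-\frac{\beta_k}{\bar p},\qquad \sum_{n>k}(n-g)\,w_n=0. \tag{7}
$$

(a) Take $z$ from Lemma 1, and let $N=\lfloor g\rfloor\ge k+1$. We have $w_N>0$, since otherwise all weights from $N$ onward would vanish and their mean $g$ would be at most $N-1$. Put $\rho=z_N/w_N$.

Iterating $z_{n+1}\ge b_nz_n$ gives $w_iz_j\ge w_jz_i$ for $k<i\le j$. Hence $z_n\le\rho w_n$ for $k<n\le N$, where $n-g\le0$. Likewise $z_n\ge\rho w_n$ for $n>N$, where $n-g>0$. For $n\le k$, we have $z_n\le\bar pe$ and $n-g<0$. Comparing term by term and using (7),

$$
a-g\ \ge\ \sum_{n\ge1}(n-g)z_n\ \ge\ \bar pe\sum_{n\le k}(n-g)+\rho\sum_{n>k}(n-g)w_n\ =\ -\beta_ke .
$$

(b) Deliveries split time into i.i.d. cycles. A cycle reaches age $n$ with probability

$$
v_n=1\quad(n\le k),\qquad v_n=(1-\bar px)\,w_n\quad(n>k).
$$

Its mean length is $\tau=\sum_nv_n=k+(1-\bar px)m_k$, and its mean total age is $\sum_nnv_n<\infty$. Its mean energy is $1/\bar p$, since it ends at its first successful transmission.

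By the renewal–reward theorem, $A_T\to\tau^{-1}\sum_nnv_n$ and $E_T\to1/(\bar p\tau)$. Then (7) gives

$$
\bar A(\pi)-g=\frac1\tau\sum_{n\ge1}(n-g)v_n=-\frac{\beta_k}{\bar p\tau}=-\beta_k\bar E(\pi).\qquad∎
$$

*Proof of Theorem 2.* Let $k=\Delta^\star_\beta$, which is finite because $\beta_j\to\infty$. Then $\beta_{k-1}\le\beta\le\beta_k$.

Consider any $\pi\in\Pi$ with $\bar L(\pi;\beta)<\infty$. Since $0\le E_T\le1$, it has a limit pair with $a+\beta e=\bar L(\pi;\beta)$. By (2) and Proposition 1, the inequality

$$
a+\gamma e\ \ge\ \bar A(\pi_k)+\gamma\bar E(\pi_k)
$$

holds at $\gamma=\beta_{k-1}$ and at $\gamma=\beta_k$. Both sides are affine in $\gamma$, so it holds at $\gamma=\beta$. Thus $\bar L(\pi;\beta)\ge\bar L(\pi_k;\beta)$. ∎

**Remark.** Negative multipliers do not arise in Problem 1, but Theorem 2 holds for them too, with threshold $1$. Indeed, $a\ge g_0=\bar A(\pi_1)$. Summing $z_n\ge z_1w_{0,n}$ with $z_1=\bar pe$ gives $e\le1/(\bar pm_0)=\bar E(\pi_1)$.

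## V. Solving the Average-Age MDP

When the budget is binding, it suffices to find a policy in some $\Pi_k$ that spends it exactly.

*Proof of Theorem 1.* If $\bar E(\pi_1)\le E_{\max}$, take $k=1$, $\beta^\star=0$ and $\pi'=\pi''=\pi_1$. Theorem 2 with $\beta=0$ gives both claims.

Otherwise, (6) gives $\bar E(\pi_k)\le1/(\bar pk)\to0$, so there is $k\ge1$ with

$$
\bar E(\pi_k)>E_{\max}\ge\bar E(\pi_{k+1}).
$$

Turn $\pi_k$ into $\pi_{k+1}$ by switching the states $(k,D(k)),\dots,(k,M)$ from transmitting to idling, one at a time. Every policy along the way is deterministic and lies in $\Pi_k$. Some two consecutive ones, $\pi'$ and $\pi''$, satisfy $\bar E(\pi')>E_{\max}\ge\bar E(\pi'')$.

These two policies differ in one state. Put $\beta^\star=\beta_k$. By Proposition 1, every policy has Lagrangian cost at least $g_k$ at $\beta^\star$, and both $\pi'$ and $\pi''$ attain this value. This proves (i).

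Their mixture $\pi^\star$ also lies in $\Pi_k$, and its transmission probability $x$ at age $k$ is affine in $\mu$. By (6), so is $1/\bar E(\pi^\star)$. Hence $\bar E(\pi^\star)=E_{\max}$ for

$$
\mu=\frac{1/\bar E(\pi'')-1/E_{\max}}{1/\bar E(\pi'')-1/\bar E(\pi')}\in[0,1). \tag{8}
$$

Now let $\pi\in\Pi$ satisfy $\bar E(\pi)\le E_{\max}$ and $\bar A(\pi)<\infty$. It has a limit pair with $a=\bar A(\pi)$ and $e\le E_{\max}$. By (5) and (6),

$$
\bar A(\pi)\ \ge\ g_k-\beta_ke\ \ge\ g_k-\beta_kE_{\max}\ =\ \bar A(\pi^\star).
$$

This proves (ii). ∎

**Remark.** In the second case, the same argument applies with $\pi'=\pi_k$ and $\pi''=\pi_{k+1}$. Problem 1 is therefore also solved by a mixture of two threshold policies, each optimal for Problem 2 at $\beta_k$. These two differ at a single age, which may comprise several states.

## VI. Conclusion

In this model, the frequency of any age is at most the delivery rate. Consecutive age frequencies also cannot decay faster than they do when every allowed transmission is made. Summing these two constraints gives the inequalities (5), which policies with threshold $k$ meet with equality. When delivery is possible at every age, this proves the mixture and threshold theorems of [2] for an arbitrary distortion function, with explicit optimal parameters.

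## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

[2] G. Yao, C.-C. Wang, and N. B. Shroff, "Age minimization with energy and distortion constraints," in *Proc. ACM MobiHoc*, 2023. Numbering follows arXiv:2302.13479.

[3] L. I. Sennott, "Constrained average cost Markov decision chains," *Probability in the Engineering and Informational Sciences*, vol. 7, 1993.

[4] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Operations Research*, vol. 37, 1989.

[5] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," arXiv:1710.04971.

[6] Y.-P. Hsu, "Age of information: Whittle index for scheduling stochastic arrivals," arXiv:1801.03422.

[7] J. Niño-Mora, "Age of information cost minimization with no buffers, random arrivals and unreliable channels: A PCL-indexability analysis," *Mathematics*, vol. 11, art. 4394, 2023. Also arXiv:2601.13130.

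[8] H. Tang, J. Wang, L. Song, and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," arXiv:1912.05947.

[9] A. S. Manne, "Linear programming and sequential decisions," *Management Science*, vol. 6, 1960.

[10] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[11] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[12] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020.

[13] S. M. Ross, *Stochastic Processes*, 2nd ed. Wiley, 1996.

## Appendix: Proof of Corollary 1

For $k\ge\delta$, the weights $w_{k,n}$ are geometric with ratio $1-\bar pW$. Hence

$$
g_k=k+\frac1{\bar pW},\qquad \beta_k=\frac{\bar p\,k(k-1)}2+\frac kW .
$$

This quadratic in $k$ vanishes at $0$ and is strictly increasing on $[0,\infty)$. Solving for the point at which it equals $\beta$ shows that an integer $k\ge\delta$ satisfies $\beta_k\ge\beta$ if and only if $k\ge y$.

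Both $\pi_k$ and $\pi_{k+1}$ lie in $\Pi_k$, so (6) gives

$$
\bar L(\pi_{k+1};\beta)-\bar L(\pi_k;\beta)=(\beta_k-\beta)\big(\bar E(\pi_k)-\bar E(\pi_{k+1})\big).
$$

The last factor is positive by (6), applied with $x=W$ and $x=0$. For $k\ge\delta$, the difference is therefore negative when $k<y$ and nonnegative when $k\ge y$. So the minimum over $k\ge\delta$ is attained at $\max\{\delta,y\}$.

If $D$ is constant, take $\delta=1$. Then $\Delta^\star_\beta=\max\{1,y\}$, and Theorem 2 applies. ∎
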